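\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}

\title{\textbf{Rational Allocations from the Pigeonhole Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The service rate region of a coded storage system consists of the request
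rates that its servers can sustain. Alfarano, K\i l\i\c{c}, Ravagnani, and
Soljanin proved that every rational point of this region has a rational
allocation, that such points are dense, and that they include all the
vertices. We derive the three statements from a single rounding step. By
Dirichlet's pigeonhole argument, some multiple of any feasible allocation can
be rounded to an integer vector with total error less than one, and an error
that small cannot violate a constraint between integers. The proof is
self-contained and uses neither polytope theory nor the solution of linear
systems.
\end{abstract}

\section*{Introduction}

In a coded storage system, a data object can usually be recovered from several
sets of servers. An \emph{allocation} divides the demand for each object among
these sets, and the \emph{service rate region} collects the demands that can be
divided without overloading a server; see~\cite{aktas} for an overview.
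Allocations were interpreted as fractional matchings in~\cite{kazemi}, where
integer allocations were also related to batch codes. More recent papers study
the regions of MDS codes~\cite{mds}, Reed--Muller codes~\cite{rm}, and codes
arising from ovals~\cite{oval}.

The definition of the region allows arbitrary real shares, whereas actual
requests may be indivisible. Alfarano, K\i l\i\c{c}, Ravagnani, and
Soljanin~\cite[Theorems~2.6 and~3.3]{akrs} reconciled the two points of view.
They showed that integer allocations, normalized by the server capacity, serve
exactly the rational points of the region, that these points are dense in it,
and that its vertices are rational. Their argument regards the allocations of a
given rational demand as a rational polytope and selects a vertex. It relies on
the structure theory of polytopes both for the existence of that vertex and for
its rationality. We know of no other proof in the literature on service rates.

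\bigskip

\noindent\textbf{Contributions.} \,
We prove all of these statements by rounding the allocation we are given. If
$x$ is a feasible allocation for a demand $\lambda$, with servers of capacity
one, then the pigeonhole principle provides an integer $s\ge1$ and an integer
vector $\alpha$ with $\|\alpha-sx\|_1<1$. The entries of $\alpha$ exceed $-1$,
so they are nonnegative. Its server loads are below $s+1$, so they are at most
$s$. For rational $\lambda$ we can arrange that $s\lambda$ is an integer
vector, and then $\alpha$ serves exactly $s\lambda$. The same rounding gives
the density statement and the rationality of the vertices.

The tools are classical. The approximation is Dirichlet's;
see~\cite[Chapter~XI]{hw}. The fact that it preserves linear relations with
small integer coefficients underlies the preprocessing algorithm of Frank and
Tardos~\cite{ft}. Closest to our use is Benko's treatment of Hilbert's third
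problem~\cite{benko}, where positive lengths are replaced by positive integers
in such a way that equal subset sums stay equal. Our contribution is to observe
that this device replaces all the polyhedral arguments behind the two theorems
of~\cite{akrs}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:proof} states the
theorem and contains its entire proof. Section~\ref{sec:compare} compares the
proof with the polyhedral ones and shows that it also covers general rational
constraints.

\section{System Model and Notation}
\label{sec:model}

This section collects the definitions we need from~\cite{akrs}. We fix a matrix
$G\in\F_q^{k\times n}$ of rank $k$, whose rows correspond to data objects and
whose columns correspond to servers. The capacity of each server is normalized
to one.

\subsection{Recovery Sets and the Service Rate Region}

\begin{definition}
A set $R\subseteq\{1,\ldots,n\}$ is a \textbf{recovery set} for object $i$ if
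the $i$-th standard basis vector lies in the span of the columns of $G$ indexed
by $R$. In particular, $R\neq\emptyset$. A \textbf{$G$-system} is a tuple
$\mR=(\mR_1,\ldots,\mR_k)$ in which each $\mR_i$ is a nonempty family of
recovery sets for object $i$.
\end{definition}

\begin{notation}
Given a $G$-system $\mR$, put $m=|\mR_1|+\cdots+|\mR_k|$ and index the
coordinates of $\R^m$ by the pairs $(i,R)$ with $R\in\mR_i$. For $x\in\R^m$,
the \textbf{rate} of object $i$ and the \textbf{load} of server $\nu$ are
\[
f_i(x)=\sum_{R\in\mR_i}x_{i,R}
\qquad\text{and}\qquad
\delta_\nu(x)=\sum_{(i,R)\,:\,\nu\in R}x_{i,R}.
\]
We let $f=(f_1,\ldots,f_k)$. The $m+n$ affine functions $x\mapsto x_{i,R}$ and
$x\mapsto1-\delta_\nu(x)$ are called the \textbf{slacks}. We write $\|x\|_1$
for the sum of the absolute values of the coordinates of $x$.
\end{notation}

\begin{definition}
A \textbf{feasible allocation} is a point of $\R^m$ at which every slack is
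nonnegative. The set of these points is denoted by $\mA(\mR)$, and the
\textbf{service rate region} is $\Lambda(\mR)=f(\mA(\mR))$. A \textbf{vertex}
of $\Lambda(\mR)$ is a point of $\Lambda(\mR)$ that is not a convex combination
of other points of $\Lambda(\mR)$.
\end{definition}

\subsection{Integer Allocations}

In the discrete model, each recovery set is used a whole number of times and
each server is contacted at most $s$ times.

\begin{definition}
The \textbf{rational service rate region} of $\mR$ is
\[
\Lambda^\Q(\mR)=\bigcup_{s\in\Z_{\ge1}}
\left\{f(\alpha)/s \;\middle|\; \alpha\in\Z_{\ge0}^m,\
\delta_\nu(\alpha)\le s\text{ for }1\le\nu\le n\right\}.
\]
\end{definition}

For an integer vector $\alpha$, these inequalities say that
$\alpha/s\in\mA(\mR)$. Every rational vector has the form $\alpha/s$, so
\begin{equation}\label{eq:easy}
\Lambda^\Q(\mR)=f(\mA(\mR)\cap\Q^m)\subseteq\Lambda(\mR)\cap\Q^k.
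\end{equation}

\section{The Rational Points of the Service Rate Region}
\label{sec:proof}

The goal of this section is the following statement, which combines
Theorems~2.6 and~3.3 of~\cite{akrs}. Its first part says that every rational
point of the region has a rational allocation.

\begin{theorem}\label{thm:main}
Every $G$-system $\mR$ has the following properties.
\begin{enumerate}
\item $\Lambda(\mR)\cap\Q^k=f(\mA(\mR)\cap\Q^m)=\Lambda^\Q(\mR)$.
\item $\Lambda(\mR)$ is the Euclidean closure of $\Lambda^\Q(\mR)$.
\item Every vertex of $\Lambda(\mR)$ lies in $\Q^k$.
\end{enumerate}
\end{theorem}

Our only tool is Dirichlet's lemma, which we include with its usual proof.

\begin{lemma}\label{lem:dirichlet}
For every $x\in\R^m$ and every integer $d\ge1$, there are a positive multiple
$s$ of $d$ and a vector $\alpha\in\Z^m$ with $\|\alpha-sx\|_1<1$.
\end{lemma}

\begin{proof}
Cut $[0,1)^m$ into $m^m$ half-open cubes of side $1/m$. There are two multiples
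$t<u$ of $d$ for which the coordinatewise fractional parts of $tx$ and $ux$ lie
in the same cube. Put $s=u-t$ and
$\alpha=\lfloor ux\rfloor-\lfloor tx\rfloor$. Then each coordinate of
$\alpha-sx$ has absolute value less than $1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=f(x)$ with $x\in\mA(\mR)$. For an integer $d\ge1$ to be chosen
below, take $s$ and $\alpha$ from Lemma~\ref{lem:dirichlet} and put
$y=\alpha/s$. When we pass from $sx$ to $\alpha$, the sum of any set of
coordinates changes by less than one and becomes an integer. Hence, for every
slack $\sigma$ and every object $i$, the numbers $s\sigma(y)$ and $sf_i(y)$ are
integers, and
\begin{equation}\label{eq:round}
|s\sigma(y)-s\sigma(x)|<1,\qquad |sf_i(y)-s\lambda_i|<1.
\end{equation}
In particular, the integer $s\sigma(y)$ exceeds $-1$ and is therefore
nonnegative. Thus $y$ is feasible and $f(y)\in\Lambda^\Q(\mR)$. The three parts
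now come from three choices of $d$.

\begin{enumerate}
\item If $\lambda$ is rational, let $d$ be a common denominator of its entries.
The integers $sf_i(y)$ and $s\lambda_i$ differ by less than one, so
$\lambda=f(y)$. This gives equality in~\eqref{eq:easy}.

\item By~\eqref{eq:round} we have $|f_i(y)-\lambda_i|<1/d$ for all $i$. Taking
$d$ large shows that $\Lambda^\Q(\mR)$ is dense in $\Lambda(\mR)$. Moreover,
$\mA(\mR)$ is closed, and it lies in $[0,1]^m$ because recovery sets are
nonempty. Its image $\Lambda(\mR)$ is therefore compact, hence closed.

\item Choose $d$ so that every nonzero slack at $x$ is at least $1/d$. If
$\sigma(x)=0$, then $\sigma(y)=0$ by~\eqref{eq:round} and integrality.
Otherwise, $\sigma(y)<\sigma(x)+1/s\le2\sigma(x)$. In both cases
$\sigma(2x-y)=2\sigma(x)-\sigma(y)\ge0$, so $2x-y$ is feasible. Thus $\lambda$
is the midpoint of the points $f(y)$ and $f(2x-y)$ of $\Lambda(\mR)$. If
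$\lambda$ is a vertex, this forces $\lambda=f(y)\in\Q^k$. \qedhere
\end{enumerate}
\end{proof}

The next example shows why the multiplier $s$ has to be chosen with some care.

\begin{example}
Let $\mR$ consist of all the recovery sets of
\[
G=\begin{pmatrix}1&0&1&1&1\\0&1&1&2&3\end{pmatrix}\in\F_5^{2\times5}.
\]
Any two columns are independent, so any two servers recover the first object.
Put $\theta=\sqrt2-1$ and define $x$ and $\alpha$ by the table below, with all
other coordinates equal to zero.
\[
\begin{array}{c|c|c|c}
R&\{1\}&\{2,3\},\ \{4,5\},\ \{2,4\},\ \{3,5\}&\{2,5\},\ \{3,4\}\\ \hline
x_{1,R}&1&\theta&1-2\theta\\
\alpha_{1,R}&5&2&1
\end{array}
\]
Then $f(x)=(3,0)$ and every server has load one. Rounding $x$ to the nearest
integer vector serves only $(1,0)$. Rounding $4x$ puts load $5>4$ on each of the
last four servers. Rounding $5x$ gives $\alpha$, with total error
$8(5\sqrt2-7)<1$. As the proof predicts, $f(\alpha)=5\cdot(3,0)$ and no load of
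$\alpha$ exceeds $5$.
\end{example}

\section{Comparison with the Polyhedral Approach}
\label{sec:compare}

This section records what the rounding argument replaces. The proof
in~\cite{akrs} quotes three facts, stated there as Theorem~A.1,
Proposition~A.2, and Corollary~A.3: a bounded polyhedron is the convex hull of
a finite set; each vertex is the unique solution of a subsystem of tight
constraints; and, by Gaussian elimination, that solution is rational when the
constraints are. These facts are applied to a fiber of $f$ for the first part
of Theorem~\ref{thm:main}. For the third part they are applied to $\mA(\mR)$,
together with a lemma on the vertices of a linear image. The second part uses a
further lemma on down-monotone polytopes. None of these results is needed in
Section~\ref{sec:proof}, which does not even use that $\Lambda(\mR)$ is a
polytope.

There are other standard ways to find a rational point in a fiber;
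see~\cite{schrijver} for background. One can remove the variables inductively
by Fourier--Motzkin elimination, or pass to a basic feasible solution and apply
Cramer's rule, or parametrize the solutions of the tight constraints over $\Q$
and perturb the parameters. Each of these requires an elimination procedure or
the theory of rank and bases. In the proof above, that step is replaced by one
application of the pigeonhole principle, which produces the integer allocation
directly.

The saving does not depend on the constraints having coefficients $0$ and $1$.
The same argument proves the general statement behind the original
proof~\cite[Lemma~2.5]{akrs}, and it does not need boundedness.

\begin{proposition}
Let $\mP\subseteq\R^m$ be defined by finitely many non-strict linear
inequalities with rational coefficients, and let $g:\R^m\to\R^k$ be a linear map
with a rational matrix. Then $g(\mP)\cap\Q^k=g(\mP\cap\Q^m)$.
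\end{proposition}

\begin{proof}
Only the inclusion $\subseteq$ needs an argument. Let $x\in\mP$ with
$\lambda=g(x)\in\Q^k$. After clearing denominators, $\mP\cap g^{-1}(\lambda)$ is
given by finitely many inequalities $a\cdot z\le b$ with $a\in\Z^m$ and
$b\in\Z$. Let $M$ be a positive integer bounding the absolute values of the
entries of all the vectors $a$. With cubes of side $1/(mM)$, the proof of
Lemma~\ref{lem:dirichlet} gives $s\in\Z_{\ge1}$ and $\alpha\in\Z^m$ with
$\|\alpha-sx\|_1<1/M$. For each inequality we get
$a\cdot\alpha<s(a\cdot x)+1\le sb+1$, hence $a\cdot\alpha\le sb$. Thus
$\alpha/s\in\mP\cap g^{-1}(\lambda)$.
\end{proof}

In particular, rational demands in the region also have rational allocations
when the servers have different rational capacities.

\begin{remark}
In Lemma~\ref{lem:dirichlet} it suffices to inspect the multiples
$0,d,\ldots,m^md$, so one can take $s\le m^md$. This bound is crude, and the
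argument is not meant as an efficient algorithm. For computing an allocation,
linear programming remains the appropriate tool.
\end{remark}

\end{document}
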